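# GROWTH OF COSTATES IN QUADRATIC PROBLEMS OF BOLZA WITH CONVEX STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Problems of Bolza in $R^n$ are considered in which the running cost is a quadratic form in the velocity, measurable in time with eigenvalues in $[1,\kappa]$, and the state is confined to a convex set moving with bounded speed. Examples and matching estimates show how large the costate can be when the energy is bounded but no margin of strict feasibility is prescribed. For $\kappa>1$ and $n\ge2$, the critical exponent of blow-up at an endpoint is exactly $(\sqrt\kappa-1)^2/(2\kappa+2)$, and the worst size at the middle of the time interval is exponential in $n$, with base of order $\sqrt\kappa$. Both effects occur with fixed polyhedral constraint sets. For $\kappa=1$, the corresponding rates are $(\frac12\log(1/t))^{1/2}$, with this exact coefficient, and the order $\sqrt n$.

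**1. Introduction.** Rockafellar [10, Thm. 5] characterized the optimal arcs of convex control problems with state constraints by means of costates of bounded variation. The theorem requires *strict feasibility*: some arc of finite cost must stay in the interior of the constraint sets. The bound on the costate that can be extracted from the proof deteriorates as the margin of strict feasibility shrinks. Our aim is to determine which bounds hold independently of that margin, and hence how far the conclusion can be preserved when the hypothesis is removed.

We work with the following problem:

$$\text{Minimize}\quad \frac12\int_0^1\dot x(t)\cdot R(t)\dot x(t)\,dt+l(x(0),x(1))\tag{1.1}$$

over the absolutely continuous arcs $x:[0,1]\to R^n$ satisfying

$$x(t)\in X(t)\quad\text{for every }t.\tag{1.2}$$

The weight $R(t)$ is a symmetric matrix, measurable in $t$, with eigenvalues in $[1,\kappa]$. The function $l$ is proper, convex and lower semicontinuous. The sets $X(t)$ are nonempty, closed and convex, and they may lack interior points. The following condition is in force throughout.

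LIPSCHITZ ASSUMPTION. *The Hausdorff distance between $X(s)$ and $X(t)$ is at most $|t-s|$.*

Other Lipschitz constants reduce to this one by scaling $x$. For such problems the integrability and attainability assumptions of [10] always hold, and the interiority assumption holds if every $X(t)$ has an interior point. Thus [10, Thm. 5] applies exactly when the problem is strictly feasible.

By strict convexity, all optimal arcs have the same derivative. The optimality conditions of [10] leave only one candidate for the costate, namely

$$p(t)=R(t)\dot x(t).\tag{1.3}$$

We call this function *the costate*, whether or not it has bounded variation. Put

$$E=\int_0^1p\cdot\dot x\,dt,\qquad d(t)=\min\{t,1-t\},$$

$$K=\frac{\kappa+1}{2\sqrt\kappa},\qquad\gamma=\frac{K-1}{2K}=\frac{(\sqrt\kappa-1)^2}{2(\kappa+1)}.\tag{1.4}$$

For $\kappa>1$ we construct costates that blow up like $t^{-\gamma'}$, with $\gamma'$ arbitrarily close to $\gamma$, when $X$ is a fixed wedge in the plane. We also construct costates of size nearly $K^{n-1}$ at $t=\frac12$, with $E\le2$, when $X$ is a fixed box. In the other direction, every costate satisfies

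$$|p(t)|\le c(\kappa)\,(96K)^n\,(1+\sqrt E)\,d(t)^{-\gamma}\quad\text{a.e.}\tag{1.5}$$

For $\kappa=1$ the estimate is

$$|p(t)|^2\le E+\tfrac12\log(1/d(t))+Cn\quad\text{a.e.},\tag{1.6}$$

with an absolute constant $C$. Examples show that neither the coefficient $\frac12$ nor the order $n$ can be lowered. We do not determine the best numerical constants in the terms involving $n$.

In § 2 we derive the inequality underlying the estimates, and a test for optimality. The examples for $\kappa>1$ occupy § 3, and (1.5) is proved in § 4. The case $\kappa=1$ is treated in the same order in § 5 and § 6.

Earlier regularity results for state-constrained problems, such as those of Hager [5] and Cannarsa, Frankowska and Marchini [3], rest on independence or inward-pointing conditions on the constraints. For scalar obstacle problems, see Mandallena [7]. The degeneracy of multipliers when an endpoint lies on the boundary is studied by Arutyunov and Aseev [1]. The closest precedent for our planar examples is the work of Bettiol, Bressan and Vinter [2], who use arcs zigzagging in a wedge to refute linear estimates for the distance to the feasible arcs. Here the zigzag has to be optimal, and it has to produce an extremal rate. The exponent $\gamma$ plays a role like that of the sharp Hölder exponent of Piccinini and Spagnolo [9] for planar elliptic equations with measurable coefficients. We know of no published determination of the rates in (1.5) or (1.6).

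**2. The costate inequality.** Let $x$ be an optimal arc and $w=p\cdot\dot x$. We write $\langle g\rangle_I$ for the mean of a function $g$ over an interval $I$, and $E(I)=\langle w\rangle_I$. Let $T$ be the set of common Lebesgue points of $p$ and $\dot x$ in $(0,1)$ at which (1.3) holds. We have

$$|\dot x|^2\le w,\qquad|p|^2\le\kappa w,\qquad|p|\,|\dot x|\le Kw.\tag{2.1}$$

The last of these is the Kantorovich inequality. It follows from $|p|^2+\kappa|\dot x|^2\le(1+\kappa)w$, which holds because $(R-I)(\kappa I-R)$ is positive semidefinite.

By a *slow arc* we mean an arc satisfying (1.2) whose speed is at most 1. Through each $(t_0,z)$ with $z\in X(t_0)$ there passes a slow arc. To obtain one, take successive nearest points forward and backward along a grid containing $t_0$, interpolate linearly, and apply Ascoli's theorem as the mesh tends to zero. This is Moreau's catching-up construction [8].

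LEMMA 1. *Let $y$ be a slow arc and $D_y=p\cdot(x-y)$. For $s<t$ in $T$,*

$$D_y(t)-D_y(s)\ge\int_s^tp\cdot(\dot x-\dot y)\,d\tau\ge\int_s^t(w-|p|)\,d\tau.\tag{2.2}$$

*Either of $s,t$ may instead be any point of $[0,1]$ where $y=x$, with $D_y$ taken to be $0$ there.*

*Proof.* Let $\theta$ be the continuous function that vanishes outside $[s,t]$, equals 1 on $[s+h,t-h]$, and is affine in between. For $0<\varepsilon\le1$, the arc $x+\varepsilon\theta(y-x)$ satisfies (1.2) and has the same endpoints as $x$. Differentiating its cost at $\varepsilon=0$ gives

$$\langle D_y\rangle_{[t-h,t]}-\langle D_y\rangle_{[s,s+h]}\ge\int_s^t\theta\,p\cdot(\dot x-\dot y)\,d\tau.$$

Now let $h\to0$. If $y(s)=x(s)$, then

$$\langle|D_y|\rangle_{[s,s+h]}\le\|p\|_{L^2(s,s+h)}\,\|\dot x-\dot y\|_{L^2(s,s+h)}\to0,\tag{2.3}$$

and similarly at $t$. ∎

The next lemma adapts the sufficiency argument of [10] to costates that may be unbounded.

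LEMMA 2. *Let $x$ be any arc satisfying (1.2) with $\dot x\in L^2$. Suppose that $p=R\dot x$ is piecewise constant, with jumps accumulating at most at $0$, and that each jump $p(t^+)-p(t^-)$ is an outward normal to $X(t)$ at $x(t)$. Then $x$ is optimal for*

$$l(c_0,c_1)=\begin{cases}-p(1)\cdot c_1&\text{if }c_0=x(0),\\+\infty&\text{otherwise.}\end{cases}\tag{2.4}$$

*If the jumps are finite in number, $x$ is also optimal for*

$$l(c_0,c_1)=p(0)\cdot c_0-p(1)\cdot c_1.\tag{2.5}$$

*Proof.* Let $z$ satisfy (1.2) and have finite cost. By convexity, its running cost exceeds that of $x$ by at least $\int_0^1p\cdot(\dot z-\dot x)\,dt$. If $p$ is continuous at $\tau>0$, summation by parts and the condition on the jumps give

$$\int_\tau^1p\cdot(\dot z-\dot x)\,dt\ge p(1)\cdot(z-x)(1)-p(\tau)\cdot(z-x)(\tau).$$

Let $\tau\to0$. In the case of (2.4) we have $z(0)=x(0)$, so the last term tends to zero along a sequence, by the estimate in (2.3). In both cases the boundary terms cancel the change in $l$. ∎

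**3. Lower bounds for variable weights.** In this section $\kappa>1$. Define $\omega\in(0,\pi/2)$ by $\cos\omega=1/K$, so that

$$\gamma=\sin^2(\omega/2)<\tfrac12.$$

We use the following fact. *If nonzero vectors $v$ and $p$ make the angle $\omega$ and $|p|=\sqrt\kappa\,|v|$, then $p=Rv$ for some symmetric $R$ with eigenvalues in $[1,\kappa]$.* Indeed, $v=(\sqrt\kappa,1)$ and $p=\operatorname{diag}(1,\kappa)v$ form such a pair in the plane. Every other pair is obtained from this one by scaling and an isometry, and $R$ can be taken to be the identity on the orthogonal complement.

THEOREM 1. *Let $\kappa>1$ and $\gamma'<\gamma$. There is a problem in $R^2$, with $X(t)$ a fixed wedge having nonempty interior and $R(t)$ taking two values, whose costate satisfies*

$$|p(t)|\ge c\,t^{-\gamma'}\quad\text{a.e.}$$

*for some $c>0$. The initial point is fixed at the vertex, and the terminal cost is linear.*

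*Proof.* Write $u(\alpha)=(\cos\alpha,\sin\alpha)$, $\psi=\omega/2$ and $\sigma_k=(-1)^k$. For $0<\varphi<\psi$ let

$$X=\{ru(\alpha)\mid r\ge0,\ |\alpha|\le\varphi\},$$

$$\rho=\frac{\sin(\psi-\varphi)}{\sin(\psi+\varphi)}<1,\qquad\lambda=\frac{\cos(\psi-\varphi)}{\cos(\psi+\varphi)}>1.$$

Put $t_k=(\rho/\lambda)^k$ for $k\ge0$. Let $x(0)=0$ and $x(t_k)=a\rho^ku(\sigma_k\varphi)$, with $x$ affine between these times.

By the choice of $\rho$, the vector $x(t_k)-x(t_{k+1})$ is a positive multiple of $u(\sigma_k\psi)$. Its length is proportional to $\rho^k$, while $t_k-t_{k+1}$ is proportional to $(\rho/\lambda)^k$. We can therefore choose $a>0$, and then a matrix $R$ for each parity of $k$, so that

$$\dot x=\kappa^{-1/2}\lambda^ku(\sigma_k\psi),\qquad p=\lambda^ku(-\sigma_k\psi)\qquad\text{on }(t_{k+1},t_k).$$

For $k\ge1$, the jump of $p$ at $t_k$ is $\lambda^{k-1}$ times

$$u(\sigma_k\psi)-\lambda u(-\sigma_k\psi).$$

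The component of this vector along the boundary ray $u(\sigma_k\varphi)$ is $\cos(\psi-\varphi)-\lambda\cos(\psi+\varphi)=0$. Its component along the outward normal is $\sin(\psi-\varphi)+\lambda\sin(\psi+\varphi)>0$. Thus every jump is an outward normal.

With $\gamma_\varphi=\log\lambda/\log(\lambda/\rho)$ we have

$$\lambda^{-1}t^{-\gamma_\varphi}\le|p(t)|\le t^{-\gamma_\varphi}.$$

As $\varphi\to0$, one has $\log\lambda\sim2\varphi\tan\psi$ and $\log(1/\rho)\sim2\varphi\cot\psi$. Hence $\gamma_\varphi\to\sin^2\psi=\gamma$. Choose $\varphi$ with $\gamma'<\gamma_\varphi<\frac12$. Then $\dot x\in L^2$, and Lemma 2 applies with (2.4). ∎

COROLLARY. *If strict feasibility is omitted, the necessity assertion of* [10, Thm. 5] *fails, and the generalized dual problem of* [10] *may have no solution. This happens even for a fixed wedge, with the assumptions of integrability, interiority, attainability and boundedness all satisfied.*

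*Proof.* Take $\gamma'>0$ above, so that the only candidate for the costate is unbounded. The boundedness assumption holds because a recession arc must be constant and vanish at 0. By Theorem 3, inequality (7.13) and Lemma 8 of [10], a dual solution would be a costate of bounded variation. ∎

Next we show that each additional dimension can multiply the costate by nearly $K$.

THEOREM 2. *Let $\kappa>1$, $n\ge2$ and $1<K'<K$. There is a strictly feasible problem in $R^n$, with $X(t)$ a fixed box, $l$ linear and $R$ piecewise constant, such that $E\le2$ and*

$$|p(t)|=(K')^{n-1}\quad\text{for all }t\text{ near }\tfrac12.$$

*Proof.* Define $\theta\in(0,\omega)$ by $\cos\theta=1/K'$, and let $e_1,\dots,e_n$ be the standard basis. Set $p^1=v^1=e_1$. For $k\ge2$ set

$$p^k=p^{k-1}+(\tan\theta)\,|p^{k-1}|\,e_k,$$

and let $v^k$ be the vector of length $|p^k|/\sqrt\kappa$ in the direction of

$$p^{k-1}-\tan(\omega-\theta)\,|p^{k-1}|\,e_k.$$

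Then $|p^k|=(K')^{k-1}$. For $k\ge2$ the angle between $p^k$ and $v^k$ is $\omega$. Hence for every $k$ there is an admissible matrix $R_k$ with $p^k=R_kv^k$.

For small $q>0$, let $I_k$ be the interval of length $q^{k-1}$ centered at $\frac12$, for $1\le k\le n$, and let $I_{n+1}=\varnothing$. Put $x(0)=0$, and put $R=R_k$ and $\dot x=v^k$ on $I_k\setminus I_{k+1}$.

Fix $k\ge2$. The coordinate $x_k$ is constant on each side of $I_k$. On $I_k\setminus I_{k+1}$ it decreases at a positive rate independent of $q$, and on $I_{k+1}$ it varies by $O(q^k)$. So for small $q$ we have $x_k(1)<x_k(0)$ and

$$x_k(1)\le x_k(t)\le x_k(0)\quad\text{for all }t.$$

For small $q$ we also have $|x_1|\le2$ and $E\le2$. Take

$$X=[-2,2]\times\prod_{k=2}^n[x_k(1),x_k(0)].$$

At the left end of $I_k$, where $x_k$ is at its upper bound, $p$ jumps by a positive multiple of $e_k$. At the right end, where $x_k$ is at its lower bound, $p$ jumps by a negative multiple of $e_k$. Lemma 2 therefore applies with (2.5). The constant arc at the center of $X$ is strictly feasible. ∎

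**4. Upper bounds for variable weights.** We return to an arbitrary problem with an optimal arc $x$. The first lemma controls the mean energy near an endpoint, independently of the dimension.

LEMMA 3. *If $\kappa>1$, there is a constant $c_1(\kappa)$ such that*

$$E([0,t])^{1/2}\le c_1(\kappa)\,(1+\sqrt E)\,t^{-\gamma},\qquad0<t\le1.$$

*Proof.* Put $\beta=2/(1+K)<1$, so that $\gamma=(1-\beta)/(2-\beta)$. For a unit vector $u$, the matrix $2uu^{\mathsf T}-I$ is orthogonal. Hence by (2.1),

$$(p\cdot u)(\dot x\cdot u)\le\tfrac12(w+|p|\,|\dot x|)\le w/\beta.\tag{4.1}$$

Let $y$ be a slow arc with $y(0)=x(0)$. Set

$$b=x-y,\qquad D=p\cdot b,\qquad\rho(t)=\max\{|b(t)|,t\},\qquad M=1+\sqrt E.$$

Then $t\le\rho\le M$. We claim that

$$\beta D\dot\rho/\rho\le w+|p|\quad\text{a.e.}\tag{4.2}$$

Where $|b|>t$, this follows from (4.1) with $u=b/|b|$. Almost everywhere else $\dot\rho=1$ and $D\le|p|\rho$.

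To absorb the terms in $|p|$, we use a modification of $\rho^\beta$ as an integrating factor. Let

$$\nu=\tfrac12(1-\beta),\qquad\lambda=(\rho/M)^\nu\le1,\qquad\mu=\rho^\beta e^{-\beta\lambda/\nu}.$$

Then $\dot\mu/\mu=(1-\lambda)\beta\dot\rho/\rho$. By Lemma 1, $D$ agrees on $T$ with a function locally of bounded variation, and $dD\ge(w-|p|)\,dt$. Combining this with (4.2) and $w\ge|p|^2/\kappa$, we get

$$\mu\,d(D/\mu)\ge(\lambda w-2|p|)\,dt\ge-(\kappa/\lambda)\,dt.$$

Since $\rho\ge t$ and $\beta+\nu=1-\nu$, it follows that

$$d(D/\mu)\ge-\kappa e^{\beta/\nu}M^\nu t^{\nu-1}\,dt.\tag{4.3}$$

Choose $s\in T\cap[\frac12,1]$ with $|p(s)|\le\sqrt{2\kappa}\,M$. Then $D(s)/\mu(s)\le\sqrt{2\kappa}\,e^{\beta/\nu}M^{2-\beta}$. Integrating (4.3) from $t$ to $s$ yields

$$D(t)\le cM^{2-\beta}\rho(t)^\beta\qquad(t\in T,\ t<\tfrac12),$$

where $c$ depends only on $\kappa$.

Let $V=E([0,t])^{1/2}$. There is nothing to prove unless $V\ge2\sqrt\kappa$. In that case Lemma 1 gives $D(t)\ge t(V^2-\sqrt\kappa\,V)\ge tV^2/2$, while $\rho(t)\le t(V+1)\le2tV$. Therefore

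$$V^{2-\beta}\le4cM^{2-\beta}t^{\beta-1},$$

which is the required estimate. It extends to all $t\le\frac12$ by continuity. For $t\ge\frac12$ we simply have $V^2\le2E$. ∎

The second lemma passes from means to pointwise values. Its proof shows that each increase of the costate by a factor of order $\sqrt\kappa$ uses up a dimension, as happens in Theorem 2.

LEMMA 4. *If $t_0\in T$ and $I=[t_0-\delta,t_0+\delta]\subset[0,1]$, then*

$$|p(t_0)|\le15\kappa^{5/4}(48\sqrt\kappa)^n\max\{1,E(I)^{1/2}\}.$$

*Proof.* Translate time so that $t_0=0$. For $0<r\le\delta$, let $P(r)$, $m(r)$, $\eta(r)$ and $V(r)^2$ be the means of $p$, $\dot x$, $|p|$ and $w$ over $[-r,r]$. Put $S(r)=P(r)\cdot m(r)$. By (2.1),

$$|P|\le\eta\le\sqrt\kappa\,V,\qquad|m|\le V,\qquad S\le\sqrt\kappa\,V^2.\tag{4.4}$$

Fix $r$ and choose slow arcs $y^\pm$ with $y^\pm(\pm r)=x(\pm r)$. The vector

$$a(r)=(y^+(0)-y^-(0))/2r$$

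satisfies $|a-m|\le1$. On $T\cap(-r,r)$ define

$$g^-(t)=D_{y^-}(t)+\int_{-r}^t|p|\,d\tau,\qquad g^+(t)=-D_{y^+}(t)+\int_t^r|p|\,d\tau.$$

By Lemma 1, $g^-$ is nondecreasing and at least $\int_{-r}^tw$, while $g^+$ is nonincreasing and at least $\int_t^rw$. Consequently the function

$$g=(g^-+g^+)/2r=p\cdot(y^+-y^-)/2r+\eta$$

is at least $V^2$. On $[-r/2,r/2]$ it is at most four times its mean over $[-r,r]$.

The vector $(y^+-y^-)(t)/2r$ differs from $a$ by at most $|t|/r$. Hence

$$0\le\langle g\rangle_{[-r',r']}-P(r')\cdot a(r)\le2\eta(r)\qquad(0<r'\le r).$$

Taking $r'=r$ gives $V^2\le\langle g\rangle_{[-r,r]}\le S+3\eta$. Taking $r'\le r/2$ then gives

$$-2\eta\le P(r')\cdot a(r)\le4(S+3\eta).$$

Suppose now that $S(r)\ge225\kappa^{3/2}$. By (4.4), $V\ge15\sqrt\kappa$ and $\eta\le V^2/15$. It follows that $S\ge\frac45V^2\ge12\eta$, and so

$$P(r)\cdot a(r)\ge\tfrac{11}{12}S(r),\qquad|P(r')\cdot a(r)|\le5S(r)\quad(r'\le r/2),\tag{4.5}$$

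$$V(r)^2\le\tfrac54S(r),\qquad|a(r)|\le\tfrac{16}{15}V(r).\tag{4.6}$$

Put $L=48\sqrt\kappa$, $S_0=\max\{S(\delta),225\kappa^{3/2}\}$ and $S_i=S_0L^{2i}$. We claim that $S(r)<S_n$ for all $r$.

If not, then by continuity there is, for each $i=0,\dots,n$, a largest $r_i$ with $S(r_i)=S_i$, and $r_0>\dots>r_n$. Moreover $r_{i+1}\le r_i/2$, since otherwise (4.4) and (4.6) would give $S_{i+1}\le2\sqrt\kappa\,V(r_i)^2\le\frac52\sqrt\kappa\,S_i$. Consider the matrix

$$A_{ji}=(4\sqrt\kappa)^{j-i}\,\frac{P(r_j)\cdot a(r_i)}{\sqrt{S_jS_i}},\qquad0\le i,j\le n.$$

Its rank is at most $n$. On the other hand, (4.4)–(4.6) give $A_{ii}\ge\frac{11}{12}$ and

$$|A_{ji}|\le5\cdot12^{-(j-i)}\quad(j>i),\qquad|A_{ji}|\le\tfrac43\sqrt\kappa\,(4\sqrt\kappa)^{-(i-j)}\quad(j<i).$$

In each row the absolute values of the off-diagonal entries sum to at most $\frac5{11}+\frac49<\frac{11}{12}$. So $A$ is strictly diagonally dominant and has rank $n+1$. This contradiction proves the claim.

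Finally, $S(r)\to w(0)\ge|p(0)|^2/\kappa$ as $r\to0$, and $S_0\le225\kappa^{3/2}\max\{1,E(I)\}$. ∎

THEOREM 3. *Let $\kappa>1$. Under the Lipschitz assumption, the costate of any optimal arc for (1.1), (1.2) satisfies (1.5), with $c(\kappa)$ independent of $n$, $X$, $R$ and $l$. For $n\ge2$ the exponent $\gamma$ cannot be decreased, and the least constant $C_n(\kappa)$ that can replace $c(\kappa)(96K)^n$ satisfies*

$$\tfrac14K^{n-1}\le C_n(\kappa)\le c(\kappa)(96K)^n.$$

*Proof.* For $t\le\frac12$, apply Lemma 4 with $I=[0,2t]$, then Lemma 3, and note that $\sqrt\kappa\le2K$. For $t>\frac12$, reverse time. The exponent is optimal by Theorem 1, with unused coordinates added if $n>2$. The lower bound for $C_n(\kappa)$ follows from Theorem 2, because $2^\gamma(1+\sqrt2)<4$. ∎

**5. Lower bounds for the constant weight.** From now on $\kappa=1$, so that $p=\dot x$. The growth of the costate is now produced by the motion of the constraint set.

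THEOREM 4. *There is a problem in $R^2$ with $\kappa=1$, satisfying the Lipschitz assumption, whose costate satisfies*

$$|p(t)|\ge\left(\tfrac12\log(1/t)\right)^{1/2}-1\quad\text{a.e.}$$

*The initial point is fixed, $X(0)$ is a segment, and $X(t)$ is a polygon with nonempty interior for each $t>0$.*

*Proof.* For $k\ge1$ put $\sigma_k=(-1)^k$ and

$$t_k=\frac{3k}{4k^2-1},\qquad h_k=\frac{t_k}{4k},\qquad r_k=\Big(\frac12+\sum_{j=1}^k\frac1{2j}\Big)^{1/2},\qquad s_k=r_k-1.$$

Then $t_1=1$, $s_1=0$, and

$$t_k-t_{k+1}=2(h_k+h_{k+1}).\tag{5.1}$$

In particular $\sum_{j>k}h_j\le t_k/4$. Define $x$ by $x(0)=0$ and

$$\dot x=(s_k,\sigma_k/2)\quad\text{on }(t_{k+1},t_k).$$

Since $s_j^2-s_{j-1}^2\le1/(2j)$, the mean of $\dot x_1^2$ over $[0,t_k]$ is

$$s_k^2+\sum_{j>k}(s_j^2-s_{j-1}^2)\frac{t_j}{t_k}\le s_k^2+\frac2{t_k}\sum_{j>k}h_j\le s_k^2+\frac12.$$

Thus $\dot x\in L^2$. Using (5.1) for the second coordinate, we find

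$$x(t_k)=(\xi_k,\sigma_kh_k),\qquad0\le\xi_k\le t_k(s_k+\tfrac34).$$

In particular $\xi_k\le\xi_1<1$. For $k\ge2$ we have $r_k-r_{k-1}\le\frac18$, so that $s_k+\frac34\le\frac12(r_k+r_{k-1})$. Hence

$$\xi_k(s_k-s_{k-1})\le\tfrac12t_k(r_k^2-r_{k-1}^2)=h_k.\tag{5.2}$$

Let $X(t_k)$ be the triangle with vertices $x(t_k)$, $(0,2\sigma_kh_k)$ and $(1,2\sigma_kh_k)$. Put $X(0)=[0,1]\times\{0\}$ and

$$X((1-\theta)t_{k+1}+\theta t_k)=(1-\theta)X(t_{k+1})+\theta X(t_k),\qquad0\le\theta\le1.$$

Then $x$ satisfies (1.2). Two consecutive triangles lie in a rectangle of height $2(h_k+h_{k+1})$, and each contains a horizontal side of it. By (5.1), their Hausdorff distance is at most $t_k-t_{k+1}$. The interpolation is linear in the support functions, and $X(t)\to X(0)$ as $t\to0$. So the Lipschitz assumption holds.

For $k\ge2$, the jump of $p$ at $t_k$ is $(s_{k-1}-s_k,-\sigma_k)$. For $c=0,1$, its inner product with $(c,2\sigma_kh_k)-x(t_k)$ is

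$$(\xi_k-c)(s_k-s_{k-1})-h_k,$$

which is nonpositive by (5.2). The jump is therefore an outward normal, and Lemma 2 applies with (2.4).

On $(t_{k+1},t_k)$ we have $1/t\le\frac43(k+1)$. Hence $\frac12\log(1/t)\le r_k^2$, while $|p(t)|\ge r_k-1$. ∎

*Remark.* The endpoint rates cannot be improved by confining attention to strictly feasible problems. Restrict the example of Theorem 1 or Theorem 4 to $[t_k,1]$, rescale time and space by $1/(1-t_k)$, and use the linear cost (2.5). The resulting problems are strictly feasible and have bounded energies. Their costates $p(t_k+(1-t_k)t)$ converge almost everywhere to $p(t)$.

THEOREM 5. *For every $n$ and $0<c<1$ there is a strictly feasible problem in $R^n$ with $\kappa=1$ and $l\equiv0$, satisfying the Lipschitz assumption, such that $E\le1$ and*

$$|p(t)|=c\sqrt n\quad\text{for all }t\text{ near }\tfrac12.$$

*Proof.* We use the time interval $[-\frac12,\frac12]$. Choose $q\in(0,1)$ with $c(1+q)/(1-q)<1$. Put $\delta_k=q^k/2$ for $1\le k\le n$, put $\delta_{n+1}=0$, and define

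$$x_k(t)=c\max\{-\delta_k,\min\{t,\delta_k\}\}.$$

Let $x=(x_1,\dots,x_n)$. Let $Y$ be the set of all arcs $y$ of speed at most 1 such that

$$y_k(-\delta_k)\le-c\delta_k,\qquad y_k(\delta_k)\ge c\delta_k\qquad(1\le k\le n).\tag{5.3}$$

This set is convex and compact in the uniform norm.

Given a time $s$, we construct $y\in Y$ with $y(s)=x(s)$. Let $y_k(t)=x_k(t)$ for $|t|\ge\delta_k$, let $y_k(t)=x_{k+1}(s)$ for $|t|\le\delta_{k+1}$, and let $y_k$ be affine on the two remaining intervals. If $s$ lies in one of these two intervals, then $y_k=x_k$ throughout that interval. Otherwise $y_k(s)=x_k(s)$ is immediate. At most one coordinate moves at any time, with speed at most $c(1+q)/(1-q)<1$. So $y\in Y$.

The sets $X(t)=\{y(t)\mid y\in Y\}$ are therefore compact and convex, contain $x(t)$, and satisfy the Lipschitz assumption. The function $p=\dot x$ jumps by $ce_k$ at $-\delta_k$ and by $-ce_k$ at $\delta_k$. These jumps are outward normals by (5.3). Since $p$ vanishes near both endpoints, Lemma 2 shows that $x$ is optimal for $l\equiv0$. Comparison with $y$ gives $E\le1$.

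For $\lambda$ slightly greater than 1, the arc $\lambda y$ has speed at most 1 and satisfies (5.3) strictly. Its small translates belong to $Y$, so it is strictly feasible. ∎

**6. Upper bounds for the constant weight.** We first record three estimates that do not involve the dimension. The second says that $|p|^2$ has bounded lower oscillation in the sense of Coifman and Rochberg [4].

LEMMA 5. *Let $\kappa=1$. For every interval $I\subset[0,1]$,*

$$\langle|p-\langle p\rangle_I|^2\rangle_I\le4,\tag{6.1}$$

$$E(I)\le|p(\tau)|^2+1\quad\text{for all }\tau\in T\cap I.\tag{6.2}$$

*Furthermore,*

$$E([0,t])\le E+\tfrac12\log(1/t)+9,\qquad0<t\le1.\tag{6.3}$$

*Proof.* Let $I=[s,t]$, and take slow arcs with $y^-(s)=x(s)$ and $y^+(t)=x(t)$. Let $\theta$ increase affinely from 0 to 1 on $I$, and put $z=(1-\theta)y^-+\theta y^+$. Then

$$\dot z-\langle p\rangle_I=(1-\theta)\dot y^-+\theta\dot y^++\frac{(y^+-x(t))-(y^--x(s))}{t-s},$$

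which has norm at most 2. Replacing $x$ by $z$ on $I$ preserves (1.2) and the mean velocity, and it cannot lower the energy. This proves (6.1).

For (6.2), split $I$ at $\tau$. By symmetry it suffices to treat $[s,\tau]$. Put $v=p-p(\tau)$. Lemma 1 for $y^-$ says that $v\cdot(p-\dot y^-)$ has nonpositive mean on $[s,\tau]$. Now (6.2) follows from the identity

$$2v\cdot(p-\dot y^-)=|p|^2-|p(\tau)|^2+|v-\dot y^-|^2-|\dot y^-|^2.$$

For (6.3), take a slow arc with $y(0)=x(0)$. Put $b=x-y$, $u=b/t$ and

$$W(t)=\frac2t\int_0^tp\cdot\dot b\,d\tau-|u(t)|^2.$$

By Lemma 1 the integral is at most $t\,p(t)\cdot u(t)$ almost everywhere. Since $t\dot u=\dot b-u$, we obtain

$$t\dot W\ge2(p-u)\cdot(\dot b-u)=2(p-u)\cdot(p-u-\dot y)\ge-\tfrac12.$$

Thus $W(t)\le W(1)+\frac12\log(1/t)$. With means taken over $[0,t]$, we also have

$$W(t)=E([0,t])+\langle|\dot b-\langle\dot b\rangle|^2\rangle-\langle|\dot y|^2\rangle.$$

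If $\sigma^2=\langle|\dot y|^2\rangle\le1$, the middle term is at most $(2+\sigma)^2$ by (6.1). Hence $-1\le W(t)-E([0,t])\le8$, and (6.3) follows. ∎

LEMMA 6. *Let $\kappa=1$. There is an absolute constant $C_0$ such that, if $t_0\in T$ and $I=[t_0-\delta,t_0+\delta]\subset[0,1]$, then*

$$|p(t_0)|^2\le E(I)+C_0n.$$

*Proof.* Translate so that $t_0=0$ and $x(0)=0$. Put $m(r)=x(r)/r$ for $0<|r|\le\delta$.

Let $z\in X(0)$, and let $y$ be a slow arc with $y(0)=z$. By Lemma 1, the function

$$G(t)=D_y(t)-\int_0^tp\cdot(p-\dot y)\,ds=-p(t)\cdot z+\int_0^t(p(t)-p(s))\cdot(p(s)-\dot y(s))\,ds$$

is nondecreasing on $T$. Hence $G_z(r)=\int_0^1G(\theta r)\,d\theta$ is nondecreasing on $[-\delta,\delta]\setminus\{0\}$.

The last integrand in the formula for $G$ is bounded in absolute value by the symmetric expression

$$\tfrac12\big||p(t)|^2-|p(s)|^2\big|+\tfrac12|p(t)-p(s)|^2+|p(t)-p(s)|.$$

By (6.2) and (6.1), the mean of this expression over all $s,t$ between 0 and $r$ is at most $1+4+\sqrt8<8$. Integration over half of that square gives

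$$|G_z(r)+m(r)\cdot z|\le4|r|.\tag{6.4}$$

Fix $r>0$, and choose $z^\pm\in X(0)$ with $|z^\pm-x(\pm r)|\le r$. By (6.1), $|m(r)-m(-r)|\le4$, and so $|z^++z^-|\le6r$. The increments of $G_{z^+}$ and $G_{z^-}$ from $-r$ to $r$ are nonnegative. By (6.4) their sum is at most $24r+16r$. Thus $G_{z^+}$ varies by at most $40r$ on $(0,r]$.

Apply this with $r=2^{-k}\delta$, and write $m_k=m(r)$ and $a_k=z^+/r$. The errors in (6.4) at the smaller dyadic radii contribute at most $12r$ in total. Together with (6.1), this yields

$$|m_{k+1}-m_k|\le2,\qquad|a_k-m_k|\le1,\qquad\sum_{j\ge k}|(m_{j+1}-m_j)\cdot a_k|\le52.\tag{6.5}$$

We now count the substantial moves of the sequence $(m_k)$, using a determinant argument familiar from least squares estimation (cf. Lai and Wei [6]). Let $k_0=0$, and let $k_{i+1}$ be the first $k>k_i$ with $|m_k-m_{k_i}|\ge4$. Suppose that $k_0,\dots,k_J$ exist. For $i<J$ put

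$$u_i=m_{k_{i+1}}-m_{k_i},\qquad v_i=a_{k_{i+1}}-a_{k_i}.$$

By (6.5),

$$4\le|u_i|\le6,\qquad|v_i|\le8,\qquad u_i\cdot v_i\ge8,\qquad\sum_{i<j<J}|u_j\cdot v_i|\le104.$$

Let $B_i$ be the identity matrix plus $\sum_{i\le j<J}u_ju_j^{\mathsf T}$. Then $v_i\cdot B_{i+1}v_i\le64+104^2=64\cdot170$. By the Cauchy–Schwarz inequality,

$$\frac{\det B_i}{\det B_{i+1}}=1+u_i\cdot B_{i+1}^{-1}u_i\ge1+\frac{(u_i\cdot v_i)^2}{v_i\cdot B_{i+1}v_i}\ge\frac{171}{170}.$$

Estimating $\det B_0$ by means of the trace, we get

$$(171/170)^{J/n}\le1+36J/n.$$

This forces $J<2000n$, so the construction stops. Let $k_J$ be its last index. Since $m_k\to p(0)$, we have $|p(0)-m_{k_J}|\le4$.

Whenever $k\ge k_i$ and $u=m_k-m_{k_i}$ has norm at most 6, (6.5) gives

$$|m_k|^2-|m_{k_i}|^2=|u|^2+2u\cdot a_{k_i}+2u\cdot(m_{k_i}-a_{k_i})\le152.$$

Therefore $|p(0)|^2\le|m_0|^2+152(J+1)$. Finally, $|m_0|^2\le E([0,\delta])\le E(I)+1$, because $E([-\delta,0])\ge E(I)-1$ by (6.2). ∎

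THEOREM 6. *Let $\kappa=1$. Under the Lipschitz assumption, the costate of any optimal arc for (1.1), (1.2) satisfies (1.6) with an absolute constant $C$. For $n\ge2$ the coefficient $\frac12$ cannot be decreased, whatever additive constant is allowed. The term $Cn$ cannot be replaced by $o(n)$.*

*Proof.* For $t\le\frac12$, apply Lemma 6 with $I=[0,2t]$ and then (6.3). For $t>\frac12$, reverse time. The last two assertions follow from Theorems 4 and 5. ∎

The estimates and the planar examples together identify the integrability that takes the place of bounded variation when strict feasibility is dropped.

COROLLARY. *Consider problems (1.1), (1.2) with $n\ge2$ that satisfy the Lipschitz assumption and have an optimal arc.*

(a) *If $\kappa>1$, every costate belongs to $L^q$ for $1\le q<2(\kappa+1)/(\sqrt\kappa-1)^2$. For each $q$ above this threshold, some costate does not.*

(b) *If $\kappa=1$, then $\exp(a|p|^2)$ is summable for every costate and every $a<2$. There is a costate for which it is summable for no $a>2$.*

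*Proof.* Integrate (1.5) and (1.6), and use Theorems 1 and 4. ∎
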